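# THE APPROXIMABILITY OF MATRIX ROUNDING UNDER TRANSLATION-INVARIANT $L_p$-DISCREPANCY MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rounding a $[0,1]$-matrix with $n$ entries to a binary matrix so as to minimize the sum of the $p$th powers of the errors in sliding windows. We fix a positive integer $p$ and a finite set of windows with nonnegative rational weights, and we use every translate that lies inside the matrix. For every such criterion we decide whether it has an approximation scheme. The answer depends on the number of directions of *stripes*, which are periodic patterns on a single line that no window can detect. With no stripe there is a polynomial-time approximation scheme. With stripes in one direction there is a quasi-polynomial-time scheme. With stripes in two or more directions it is NP-hard to approximate the optimum within a factor $n^{1/4-\varepsilon}$. In particular, this lower bound holds for the $L_1$ discrepancy of all $2\times2$ regions. The classification also covers the frequency weighted mean square error of digital halftoning for finite nonnegative rational filters.

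**Key words.** approximation scheme, cyclotomic polynomial, digital halftoning, discrepancy, inapproximability, matrix rounding

**AMS subject classifications.** 68Q17, 68R05, 68W25, 90C27

## 1. Introduction.

A halftone is judged by comparing its local averages with those of the original image. The eye has no preferred position, so a natural criterion slides the same windows over the whole picture. We ask for which windows a nearly optimal halftone can be computed.

### 1.1. Rounding problem with sliding windows.

Let $G$ be the $M\times N$ grid of *pixels*, and let $n=MN$. A *kernel* is a nonzero, finitely supported function $f$ from $\mathbb Z^2$ to the nonnegative rationals. We fix a finite nonempty set $\mathcal K$ of kernels and a positive integer $p$. After a common scaling and suitable translations, all kernels are integer-valued and have the origin in their supports. Constants may depend on $\mathcal K$ and $p$ throughout.

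A *placement* is a pair $(f,x)$ with $f\in\mathcal K$ and $x+\operatorname{supp}f\subseteq G$. Its value on a matrix $A$ is
$$fA(x)=\sum_w f(w)A(x+w).$$

**Optimal rounding problem $\mathcal P(\mathcal K,p)$.** Given a rational $[0,1]$-matrix $A$, find a $\{0,1\}$-matrix $B$ minimizing
$$\operatorname{cost}(B)=\sum_{(f,x)}|fA(x)-fB(x)|^p,$$
where the sum runs over all placements.

We write OPT for the minimum. If the kernels are indicator functions of windows, then $\operatorname{cost}(B)^{1/p}$ is the $L_p$-discrepancy measure of Asano, Katoh, Obokata, and Tokuyama [3] for the family of all translates. Approximation ratios below refer to the cost. Their $p$th roots give the ratios for the $L_p$ distance.

### 1.2. Motivation.

The work [3] showed that the difficulty of matrix rounding depends on the region family. It gave exact algorithms for unimodular families, in particular for unions of two laminar families. These serve as substitutes for the criteria of real interest. Already the family of all $2\times2$ regions is not unimodular. The criterion most used in practice, the frequency weighted mean square error (FWMSE), has one weighted kernel and $p=2$.

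The concluding section of [3] asks for approximation algorithms, and for an algorithm that handles whichever region family proves best for halftoning. We determine the sliding-window criteria for which such an algorithm can come arbitrarily close to the optimum.

### 1.3. Known results.

For $2\times2$ regions, Asano, Matsui, and Tokuyama [4] proved NP-hardness for the $L_\infty$ measure. For the $L_1$ measure, the known guarantees are absolute. An average error of about $3/4$ per region is attainable [3], and Doerr [6] reduced this to $0.5463$.

For any fixed $\mathcal K$, cost $\mathrm{OPT}+\varepsilon n$ is easily obtained by cutting the grid into squares of side $O(1/\varepsilon)$ and solving each square exhaustively. None of these bounds gives a useful ratio for images that have very good roundings. We know of no earlier classification of the relative approximability, nor of a polynomial lower bound on the ratio for $2\times2$ regions.

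Two neighboring subjects treat exact window sums. Frosini and Nivat [7] study the reconstruction of a binary matrix from its sums in a rectangular window. Kari and Szabados [9] developed an algebraic method for proving that arrays with vanishing window sums have periodic structure. The role of polynomial factors supported on a line is explained in [8, 9].

### 1.4. Our results.

Identify a kernel with the Laurent polynomial $\sum_w f(w)X^w$, where $X^w=X_1^{w_1}X_2^{w_2}$. Let $\Phi_a$ be the $a$th cyclotomic polynomial. A *direction* is a primitive integer vector, taken up to sign.

We call $u$ a *stripe direction* if, for some $a$, the polynomial $\Phi_a(X^u)$ divides every member of $\mathcal K$. This says that some nonzero periodic pattern on a single line parallel to $u$ has value zero under every translate of every kernel. Let $U$ be the finite set of stripe directions.

THEOREM 1.1. *Let $\mathcal K$ be a finite nonempty set of nonnegative rational kernels, let $p$ be a positive integer, and let $0<\varepsilon<1$.*

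1. *If $U=\emptyset$, a rounding of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in $n^{O(1/\varepsilon)}$ time.*
2. *If $|U|=1$, such a rounding can be computed in $n^{O((\varepsilon^{-1}\log n)^6)}$ time.*
3. *If $|U|\ge2$, it is NP-hard to approximate $\mathcal P(\mathcal K,p)$ within a factor $n^{1/4-\varepsilon}$, even if all entries of $A$ are multiples of $1/6$.*

Thus, unless NP has quasi-polynomial-time algorithms, a quasi-polynomial-time approximation scheme exists if and only if $|U|\le1$. The $2\times2$ window has the polynomial $(1+X_1)(1+X_2)$ and falls in the third case.

Sections 2 and 3 show that, if $|U|\le1$, a good rounding has a short description along certain lines. Section 4 combines this with the patching method of Arora [2] and with a separator recursion in the spirit of Adamaszek, Har-Peled, and Wiese [1].

Section 5 proves the lower bound. Its main idea is that two bundles of stripes can cross at a constant cost, however wide they are, whereas interrupting a bundle has a cost proportional to its width.

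## 2. Formulation in terms of defects.

Give each placement $(f,x)$ an integer *target*, namely an integer nearest to $fA(x)$. The placement is a *defect* of $B$, located at $x$, if $fB(x)$ differs from its target.

LEMMA 2.1. *A rounding $B$ has at most $2^p\operatorname{cost}(B)$ defects. Changing one pixel changes the cost and the number of defects by $O(1)$.*

*Proof.* The error at a defect is at least $1/2$. A pixel lies in $O(1)$ placements, each of bounded error. □

It is therefore enough to find a rounding that is as good as an optimal one with $O(\varepsilon k)$ pixels changed, where $k$ is the number of defects of the optimal one.

Distances are taken in the maximum norm, and $D\ge1$ is an integer bound on the diameters of the supports. On a strip of bounded width, dynamic programming finds a binary assignment with prescribed placement values and prescribed pixels in polynomial time, whenever one exists.

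## 3. Stripes and periodicity.

A Laurent polynomial acts on arrays by $(X^wd)(x)=d(x+w)$, in agreement with the notation $fA$. Put $\Delta_w=X^w-1$.

LEMMA 3.1. *For every $a\ge1$ there is a periodic sequence $P:\mathbb Z\to\{-1,0,1\}$ with $P(0)=1$ that is annihilated by $\Phi_a$.*

*Proof.* Take as one period the coefficients of $\prod_{q\mid a}(1-z^{a/q})$ modulo $z^a-1$, where $q$ runs over primes. The subset sums of the numbers $a/q$ are distinct modulo $a$, so the coefficients are as stated. The product vanishes at every nonprimitive $a$th root of unity. Hence $P$ is a linear combination of sequences $\omega^j$ with $\Phi_a(\omega)=0$. □

The next lemma is a local and uniform version of the periodicity results in [8, 9], and its proof follows the method of Kari and Szabados. We define stripe directions for arbitrary integer Laurent polynomials exactly as for kernels.

LEMMA 3.2. *Let $\mathcal E$ be a finite nonempty set of nonzero integer Laurent polynomials, let $W$ be its set of stripe directions, and let $H$ be a positive integer. There is $T_0$ such that every positive multiple $T$ of $T_0$ has a radius $R$ with the following property. Suppose that $d:\mathbb Z^2\to\{-H,\dots,H\}$ and that $fd$ vanishes within distance $R$ of $x$ for all $f\in\mathcal E$.*

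1. *If $W=\emptyset$, then $\Delta_{(T,0)}d(x)=\Delta_{(0,T)}d(x)=0$.*
2. *If $W\ne\emptyset$, then $\big(\prod_{w\in W}\Delta_{Tw}\big)d(x)=0$.*

*Proof.* By compactness, it suffices to find one $T_0$ that works for all $d$ satisfying $fd=0$ everywhere.

Let $L=H\max_{f\in\mathcal E}\sum_w|f(w)|$ and $\mu=L!$. For a prime $q>L$ we have $f(X^q)\equiv f^q\pmod q$, where $f(X^q)$ means $f(X_1^q,X_2^q)$. The entries of $f(X^q)d$ are thus divisible by $q$ and have absolute value at most $L$, so they vanish. Iterating gives $f(X^j)d=0$ for every positive $j\equiv1\pmod\mu$.

Let $V\subseteq(\mathbb C^*)^2$ be the common zero set of these polynomials $f(X^j)$. It does not depend on $d$, and it is closed under $\zeta\mapsto\zeta^j$ for these $j$. For $\zeta\in V$,
$$\sum_w f(w)\zeta^w(\zeta^{\mu w})^i=0\qquad(i=0,1,2,\dots).$$
By the Vandermonde determinant, $\zeta^{\mu w}=\zeta^{\mu w'}$ for two distinct points $w,w'$ of the support of $f$. Hence $V$ is covered by finitely many curves $C=\{\zeta:\zeta^u=\omega\}$, with $u$ primitive and $\omega$ a root of unity, say of order $a$.

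If $V\cap C$ is infinite, every $f\in\mathcal E$ vanishes on the irreducible curve $C$. Since $f$ has integer coefficients, $\Phi_a(X^u)$ divides $f$, and so $u\in W$. If $V\cap C$ is finite, its points have finite order, because it is closed under $\zeta\mapsto\zeta^{1+\mu a}$.

Let $T_0$ be a common multiple of all the orders encountered. Each polynomial $h$ in the conclusion then vanishes on $V$. By the Nullstellensatz, $h^ed=0$ for some $e$. For a bounded array $d'$, the equation $\Delta_w^2d'=0$ implies $\Delta_wd'=0$, since $d'(x+jw)$ is affine in $j$. Removing repeated factors in this way gives $hd=0$. □

For the rest of this section assume $|U|\le1$. Let $u$ be the stripe direction if there is one, and either coordinate direction otherwise. A *bar* is a set of consecutive pixels on a lattice line parallel to $u$.

Take $T$ and $R$ from Lemma 3.2 with $\mathcal E=\mathcal K$ and $H=1$, and set $\rho=R+D$. A bar is *clean* for $B$ if its $\rho$-neighborhood lies in $G$ and contains no defect of $B$. The next two lemmas hold for arbitrary integer targets.

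LEMMA 3.3. *The values of $B$ on a clean bar can be computed in polynomial time from the targets and the first $T$ values on the bar.*

*Proof.* The neighborhood has bounded width. Find a binary assignment $B'$ on it that has the given first values and meets the targets of all placements contained in it. By Lemma 3.2, $B-B'$ has period $T$ along the bar, and hence vanishes there. □

We call an output of this procedure a *decoded bar*. There are only polynomially many decoded bars, and they can be listed without knowing $B$.

LEMMA 3.4. *A binary matrix with no defect and with prescribed values on a given set of pixels can be found in polynomial time, if one exists.*

*Proof.* Consider the lattice lines parallel to $u$. On each, all but $O(1)$ pixels of $G$ form a clean bar. The only exceptions are the first and last $O(1)$ lines when $u$ is parallel to a side of $G$. By Lemma 3.3, every other line has $O(1)$ candidate assignments.

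A placement meets only $O(1)$ consecutive lines, so dynamic programming across the lines selects compatible candidates. The exceptional lines form two strips of bounded width. Each strip is solved separately for every choice of candidates on the adjacent lines. If there are only $O(1)$ lines in all, the whole grid is a strip of bounded width. □

## 4. Algorithms for computing a nearly optimal rounding.

### 4.1. Families without stripes.

*Proof of Theorem 1.1(1).* Let $B$ be optimal, with $k$ defects. Both horizontal and vertical bars can be decoded.

Draw equally spaced horizontal and vertical *walls*, each $D$ pixels thick. No placement meets both sides of a wall. We take the spacing to be a large constant, and choose the offsets so that no wall comes within distance $\rho$ of a parallel side of $G$.

Number the walls of each orientation consecutively, and let $2^h$ be the least power of two exceeding $M+N$. For each orientation choose an independent uniform shift $a\in\{0,\dots,2^h-1\}$. The *level* of wall $j$ is the largest $i\le h$ with $2^i\mid j-a$. It is at least $i$ with probability $2^{-i}$.

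The walls of level at least $i$ cut the plane into *$i$-squares*. An *$i$-interval* of a wall is its part strictly between two consecutive perpendicular walls of level at least $i$.

Fix a positive integer $\theta$. On a wall $\ell$, mark every $0$-interval within distance $\rho+D$ of a defect, and regard each marked interval as one *piece*. If $k_\ell$ is the number of pieces, then $\sum_\ell k_\ell=O(k)$. For $i=1,\dots,h$, turn each $i$-interval containing more than $\theta$ pieces into a single piece.

Let $c_i$ be the number of these mergers at stage $i$. Each removes at least $\theta$ pieces, so $\sum_i c_i\le k_\ell/\theta$. The numbers $c_i$ depend only on the shift of the perpendicular walls.

Obtain $\tilde B$ from $B$ by writing zeros on every interval merged at a stage not exceeding the level of its wall. The expected number of pixels overwritten on $\ell$ is at most
$$\sum_i c_i\,O(2^i)\,2^{-i}=O(k_\ell/\theta).$$
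By Lemma 2.1, some pair of shifts gives $\operatorname{cost}(\tilde B)\le(1+O(1/\theta))\mathrm{OPT}$.

The *frame* of a square consists of the surrounding wall pixels in $G$. Call an assignment of a frame *simple* if it is made up of $O(\theta)$ decoded bars, zero bars, and individual pixels. A frame has $n^{O(\theta)}$ simple assignments.

We claim that $\tilde B$ is simple on every frame. Consider a side of an $i$-square. A perpendicular wall crossing its interior has level less than $i$, so its overwritten intervals do not meet this side. If the side lies in an overwritten interval, it is zero. Otherwise it contains at most $\theta$ pieces, each of which is zero or has bounded size. Between these pieces it consists of clean bars of $B$, apart from $O(1)$ pixels next to each piece or to the boundary of $G$. The corners of the frame have bounded size. This proves the claim.

For every square and every simple frame, we compute the least cost of the placements meeting its interior, among assignments that are simple on all smaller frames inside it. A $0$-square has bounded size. For a larger square, we try all consistent simple frames for its four children. The grid meets at most four $h$-squares, which are combined in the same way.

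Trying all shifts and taking $\theta=O(1/\varepsilon)$ completes the proof. □

### 4.2. Families with one stripe direction.

After a unimodular change of coordinates, the stripe direction is horizontal and $G$ is a parallelogram. We use the new coordinates for distances and adjust $D$ and $\rho$ accordingly. Only horizontal bars can now be decoded, so the cuts must be adapted to the defects.

A *subinstance* consists of a set $F\subseteq G$ of free pixels and fixed binary values elsewhere. Its cost counts the placements meeting $F$, and these keep their targets. Every other placement receives its fixed value as its target, so it is never a defect.

When some pixels of $F$ are assigned, the remaining ones split into *components*, two pixels being adjacent if they share a placement. Each component is an independent subinstance, in which the pixels of the other components may be set to zero.

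We use the following separator theorem.

THEOREM 4.1 (Djidjev [5]). *Let a planar graph have nonnegative vertex weights and nonnegative vertex costs $c(v)$. There is a vertex set of cost $O\big((\sum_v c(v)^2)^{1/2}\big)$ whose removal leaves components of at most two thirds of the total weight.*

LEMMA 4.2. *Given a subinstance and an integer $t$ larger than a suitable constant, we can list partial assignments of $F$ in $n^{O(t^2)}$ time so that the following holds. If $B$ is a solution with $k\ge t^3$ defects, then overwriting $B$ by some member of the list changes $O(k/\sqrt t)$ pixels, and afterwards each component is met by at most $3k/4$ defects.*

*Proof.* Represent each defect by a point within distance $1/2$ of its location, with all coordinates distinct. Take a box containing $G$ with a margin. Cut it into at most $t$ horizontal strips and at most $t$ vertical strips, each containing at most $2k/t$ points. Let $m_Z$ be the number of points in a cell $Z$. Call $Z$ *low* if its height is at most $C(m_Z+1)$, and *high* otherwise, where $C$ is a large constant.

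*Fences.* We give a *fence* to each vertical side of a low cell and to each horizontal side of a high cell. It is a path in the cell joining the endpoints of that side.

For a low cell, the fence is the side itself. For a high cell, it runs vertically into the cell for a distance at most $C(m_Z+1)$, crosses the cell horizontally, and returns. We choose the height of the crossing at distance more than $\rho+D+2$ from the heights of the points of $Z$, of the horizontal sides of $Z$, and of any horizontal side of $G$. This is possible when $C$ is large.

Consider the pixels of $G$ within distance $D+1$ of a fence in $Z$. All but $O(m_Z+1)$ of them lie on $O(1)$ clean bars. The exceptions are near the vertical parts of the fence, or near places where it leaves $G$.

*Runs.* Partition the cells into *runs*, namely maximal horizontal sequences of high cells and maximal vertical sequences of low cells. The *extension* of a run also includes the next cell at each end, if present. Every cell side on the boundary of a run either lies on the boundary of the box or has a fence in the extension.

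The adjacency graph of the runs is planar. Let the weight of a run be its number of points, and let its cost be the number of points in its extension. An extension lies in one strip, and a cell lies in at most three extensions. Thus the costs are at most $2k/t$ and sum to at most $3k$. By Theorem 4.1, we can remove runs of total cost $O(k/\sqrt t)$ so that each remaining connected group has weight at most $2k/3$.

*The assignment.* Erect the fences for the boundaries of the removed runs, and let $\Sigma$ be the set of pixels within distance $D+1$ of them. On $\Sigma\cap F$, use the decoded values on the clean bars found above and zero elsewhere. This differs from $B$ in $O(k/\sqrt t+t^2)=O(k/\sqrt t)$ pixels.

The assignment is specified by $O(t^2)$ rectangles and decoded bars. Our list consists of all assignments of this form.

*The components.* Let $K$ be the union of a remaining group of runs. Let $K'$ be its symmetric difference with the rectangles enclosed between the sides on $\partial K$ and their fences. Then $\partial K'$ lies on the erected fences and the boundary of the box. Moreover, $K'$ differs from $K$ only inside extensions of removed runs.

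Two pixels outside $\Sigma$ that share a placement lie on the same side of $\partial K'$. If that placement is a defect, its point lies on that side too. Hence the defects of $B$ meeting a given component have all their points in one set $K'$, or all outside every $K'$. In the first case there are at most $2k/3+O(k/\sqrt t)$ of them, and in the second case $O(k/\sqrt t)$. Overwriting creates $O(k/\sqrt t)$ further defects. For large $t$, the total is at most $3k/4$. □

*Proof of Theorem 1.1(2).* We define a procedure with a depth parameter $j$.

First, it tries all ways of changing at most $t^3$ targets to other possible placement values, and applies Lemma 3.4 to each. If $j>0$, it also tries every assignment in the list of Lemma 4.2 and solves the components recursively with depth $j-1$. It returns the best solution found.

Choose $\delta=O(1/\sqrt t)$ so that the overwriting in Lemma 4.2 increases both the cost and the number of defects by at most $\delta k$. We claim that, if a solution $B$ has $k\le t^3(4/3)^j$ defects, the output has cost at most
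$$\operatorname{cost}(B)+\big((1+\delta)^j-1\big)k. \tag{4.1}$$

If $k\le t^3$, the first step finds a solution with the same placement values as $B$, and thus the same cost. Otherwise, Lemma 4.2 and induction bound the excess by
$$\delta k+\big((1+\delta)^{j-1}-1\big)(1+\delta)k,$$
which proves (4.1).

Take $j=O(\log n)$ and $t=O((\varepsilon^{-1}\log n)^2)$. For an optimal $B$, Lemma 2.1 then bounds the excess by $\varepsilon\,\mathrm{OPT}$. The running time is $n^{O(t^2j+t^3)}$. □

## 5. Lower bounds for the approximation ratio.

Assume that $u$ and $v$ are distinct stripe directions. Let $P$ and $Q$ be the sequences of Lemma 3.1 for the corresponding factors $\Phi_a(X^u)$ and $\Phi_b(X^v)$. Define
$$S(xu+yv)=P(x)Q(y)\qquad(x,y\in\mathbb Z),$$
and let $S$ be zero outside $\mathbb Zu+\mathbb Zv$. In this section, a rectangle is a product of intervals in the coordinates $(x,y)$.

LEMMA 5.1. *Let $f\in\mathcal K$. If $h$ depends only on $x$ or only on $y$, then $f(Sh)=0$. If $h$ is the indicator of a rectangle, then $f(Sh)$ has $O(1)$ nonzero entries, each of size $O(1)$.*

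*Proof.* The two cyclotomic factors are coprime, so their product divides $f$. For $h=\alpha(x)\beta(y)$, this product maps $Sh$ to $\Phi_a(P\alpha)(x)\,\Phi_b(Q\beta)(y)$. The first factor vanishes if $\alpha$ is constant. It is supported near the two endpoints if $\alpha$ is the indicator of an interval. The same holds for the second factor. □

### 5.1. A system of small tables.

We reduce from 3SAT, with $m$ variables and $m$ clauses. Introduce the following *states*:

- a number $\xi$ for each variable;
- a number $\tau$ for each occurrence of a literal;
- three numbers $r_1,r_2,r_3$ for each clause.

Extend the last by $r_{i+3}=r_i-1$, and put $\ell_i=r_i-r_{i+1}$. Thus $\ell_1+\ell_2+\ell_3=1$.

For each pair of a variable and a literal occurrence, form the table
$$
\begin{pmatrix}\xi+\tau&\xi\\ \tau+1&1\end{pmatrix},\qquad
\begin{pmatrix}\xi+\tau&\xi\\ \tau&0\end{pmatrix},\qquad\text{or}\qquad
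\begin{pmatrix}\xi+\tau&\xi+1\\ \tau+1&1\end{pmatrix},
\tag{5.1}
$$
according as the literal is that variable, is its negation, or is unrelated to it. For a clause and its $i$th literal, form the table
$$
\begin{pmatrix}
r_i-1+\tau&r_i\\
r_{i+1}-1+\tau&r_{i+1}\\
r_{i+2}+\tau&r_{i+2}
\end{pmatrix},
\tag{5.2}
$$
whose rows are numbered $i,i+1,i+2$ modulo $3$.

Every entry is the sum of a row value, a column value, and an integer constant $\gamma\in[-2,1]$. The row values are $(\xi,0)$ or $(r_1,r_2,r_3)$, and the column values are $(\tau,0)$. Call a table *narrow* if any two of its entries differ by at most $1$.

LEMMA 5.2.

1. *The states $\xi=\tau=1/2$ and $r=(2/3,1/3,0)$ make all tables narrow.*
2. *If the formula is satisfiable, some states in $\{0,1\}$ make all tables narrow.*
3. *If some integer states make all tables narrow, the formula is satisfiable.*

*Proof.* Subtracting $r_{i+2}$ turns (5.2) into
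$$
\begin{pmatrix}
\ell_i+\ell_{i+1}-1+\tau&\ell_i+\ell_{i+1}\\
\ell_{i+1}-1+\tau&\ell_{i+1}\\
\tau&0
\end{pmatrix}.
$$
Part 1 follows by substitution, with all $\ell_i=1/3$.

For part 2, let $\xi$ and $\tau$ be the truth values under a satisfying assignment. The first two tables in (5.1) are narrow for $\tau=\xi$ and $\tau=1-\xi$, respectively. The third is narrow for all four binary choices. In each clause, choose $r$ among $(1,0,0)$, $(1,1,0)$, and $(0,0,0)$ so that $\ell_i=1$ for one true literal and $\ell_i=0$ for the other two literals. The displayed table is narrow for both values of $\tau$ if $\ell_i=0$, and for $\tau=1$ if $\ell_i=1$.

For part 3, declare a variable true if $\xi\ge1$. Every clause has an index $i$ with $\ell_i\ge1$. Comparing the entries $r_i$ and $r_{i+1}-1+\tau$ of (5.2) gives $\tau\ge\ell_i\ge1$. If this literal is positive, the first table of (5.1) gives $\xi\ge\tau\ge1$. If it is negative, the second gives $\xi\le1-\tau\le0$. In both cases the literal is true. □

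### 5.2. Construction of the matrix.

Let $T_1$ be given by Lemma 3.2 for $\mathcal K$ and $H=3$. For $w\in U$, put
$$E_w=\prod_{w'\in U\setminus\{w\}}\Delta_{T_1w'}.$$
The only stripe direction of $\{E_w:w\ne v\}$ is $v$, and the only one of $\{E_w:w\ne u\}$ is $u$. Let $T$ be a common multiple of $T_1$, of the periods of $P$ and $Q$, and of the numbers $T_0$ for these two sets with $H=6$.

Divide the coordinates $(x,y)$ into $T\times T$ *cells*. In the rest of the construction, rows and columns consist of cells. The *corner* of a cell is its pixel whose coordinates are both multiples of $T$. At a corner, $S=1$.

For a large integer $t$, lay out the following *bands*.

- Each variable receives $t^2$ consecutive pairs of infinite rows. The rows in a pair have types $1,2$.
- Each clause receives $6t^2$ consecutive infinite columns, divided into $t$ *sections*. A section contains one band for each of the three literals. This band consists of $t$ consecutive pairs of columns, of types $1,2$.
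- Each clause also receives $t$ consecutive triples of rows, of types $1,2,3$. This band extends only over the columns of that clause.

Different bands use different rows or columns. All their indices can be taken in $[0,6mt^2)$, which defines the *central region*. A *block* is the intersection of a literal band with a variable band or with its own clause band. There are $O(m^2t)$ blocks. Each corresponds to one table, and each of its cells corresponds to an entry according to its types.

Suppose that states in $[0,1]$ make all tables narrow. Give the rows and columns of each band the row and column values of section 5.1. Give each block the value $\kappa$ equal to minus the least entry of its table. On each cell let
$$h=\text{row value}+\text{column value}+\kappa,$$
where absent terms are zero. Let $\gamma$ be the constant of the table entry inside a block, and zero elsewhere. Then $0\le\gamma+h\le1$ everywhere.

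Define the integer array $\Gamma$ to be $(1-S)/2+S\gamma$ at the pixels of bands where $S\ne0$, and zero elsewhere. It does not depend on the states. Every entry of
$$\Gamma+Sh \tag{5.3}$$
is $0$, $\gamma+h$, or $1-(\gamma+h)$. Hence (5.3) is $[0,1]$-valued, and it is binary if the states are binary.

The function $h$ is the sum of a function of $x$, a function of $y$, and bounded multiples of the indicators of $O(m^2t)$ rectangles. These rectangles are the blocks and the rows of clause bands. Lemma 5.1 gives
$$f(Sh)\ \text{is bounded and has }O(m^2t)\text{ nonzero entries.} \tag{5.4}$$

Finally, we provide for stripe directions other than $u$ and $v$. Choose a multiple $\Lambda=O(mt^2)$ of $T$ so that $c+\Lambda w$ is at distance at least $t$ from all bands, for every central pixel $c$ and every $w\in U\setminus\{u,v\}$. The segments from $c$ to these points are the *escape segments* of $c$.

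Let $G$ be a square grid of side $O(mt^2)$ containing the central region and all escape segments with a margin of $t$. The input $A$ is the restriction to $G$ of (5.3) for the states in Lemma 5.2(1). Its entries are multiples of $1/6$, and $n=O(m^2t^4)$.

### 5.3. Analysis of the reduction.

Let $B$ be any binary matrix, and put $d=B-\Gamma$, so that $|d|\le3$. Call a placement $(f,x)$ *active* if $fd(x)\ne0$. Wherever $f(A-\Gamma)$ vanishes, an active placement costs at least $1$. By (5.4), the number $k$ of active placements satisfies
$$k\le\operatorname{cost}(B)+O(m^2t). \tag{5.5}$$

Call a segment *quiet* if no active placement is within distance $\rho'$ of it. Here $\rho'$ is a sufficiently large constant, and $t$ is much larger than $\rho'$.

LEMMA 5.3. *Let $c$ and $c'$ be corners in the same row of the central region. If the segment $cc'$ and all escape segments of $c$ and $c'$ are quiet, then*
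$$d(c+Tv)-d(c)=d(c'+Tv)-d(c').$$
*The same holds for columns, with $u$ in place of $v$.*

*Proof.* Let $R$ be the radius in Lemma 3.2 for $\{E_w:w\ne v\}$, $H=6$, and $T$. Apply that lemma first to $\mathcal K$. If $\rho'$ is large, then $\Delta_{T_1w}E_wd=0$ within distance $R$ of any quiet segment, for every $w\in U$.

Stepping along $cc'$ gives $E_ud(c+y)=E_ud(c'+y)$ for $\|y\|\le R$.

Now let $w\in U\setminus\{u,v\}$. Near $c+\Lambda w$ we have $\Gamma=0$, and so $fB=0$ there. The kernels are nonnegative and positive at the origin, so $B=d=0$ there too. Stepping back along the escape segment gives $E_wd(c+y)=0$ for $\|y\|\le R$. The same holds at $c'$.

Thus $e(y)=d(c+y)-d(c'+y)$ is annihilated by every $E_w$ with $w\ne v$ within distance $R$ of the origin. A second application of Lemma 3.2 gives $e(Tv)=e(0)$. □

LEMMA 5.4. *If the formula is unsatisfiable, then $k=\Omega(t^2/m^2)$.*

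*Proof.* Make the following choices uniformly and independently. For each variable, choose one of its pairs of rows. For each clause, choose a triple of rows, a section, and a pair of columns in each literal band of that section. Every table is then represented by a $2\times2$ or $3\times2$ array of cells in a block.

Consider the following $O(m^2)$ segments through corners:

- each chosen variable row and each chosen column, across the central region;
- each chosen clause row, across the chosen section;
- the escape segments of the corners of the representing cells.

Each passes within distance $\rho'$ of a fixed point with probability $O(1/t^2)$. A segment of the first kind has $t^2$ equally likely parallel positions. One of the second kind has $t$ possible rows and $t$ possible sections. For the third kind, fix the row of the corner. Its column still has $t^2$ equally likely positions, and the direction of the segment is not parallel to $u$.

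If $k$ is less than a sufficiently small constant times $t^2/m^2$, some choice therefore makes all these segments quiet. We now look only at the corners of the representing cells. By Lemma 5.3, the difference of $d$ between consecutive chosen rows of a band is the same in every chosen column that meets them. The analogous statement holds for columns.

Use these differences to define integer states $\xi$, $\tau$, and $r$, with $r_3=0$. On each representing array, $d$ equals the row value plus the column value plus a constant. Hence $B=\gamma+d$ equals the corresponding table plus a constant. Since $B$ is binary, every table is narrow. By Lemma 5.2(3), the formula is satisfiable, a contradiction. □

*Proof of Theorem 1.1(3).* If the formula is satisfiable, let $B$ be (5.3) for the states in Lemma 5.2(2). Applying (5.4) to both $A$ and $B$ gives $\mathrm{OPT}=O(m^2t)$.

If it is unsatisfiable, (5.5) and Lemma 5.4 give
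$$\mathrm{OPT}\ge\Omega(t^2/m^2)-O(m^2t).$$
Take $t=m^e$, where $e$ is a sufficiently large constant depending on $\varepsilon$. The construction takes polynomial time. The gap is $\Omega(t/m^4)$, which exceeds $n^{1/4-\varepsilon}$ for large $m$ because $n=O(m^2t^4)$. □

### 5.4. Two complements.

The long bands above end at the boundary of the grid. The gap remains polynomial when they are not allowed to do so.

COROLLARY 5.5. *If $|U|\ge2$, approximation within $n^{1/6-\varepsilon}$ is NP-hard even for inputs that vanish within distance $D$ of the boundary. This remains true if the cost also counts windows truncated by the boundary.*

*Proof.* Enclose the construction in a rectangle of side $O(mt^2)$. Repeat it in a $t\times t$ array, using translations in $T\mathbb Zu+T\mathbb Zv$, so that adjacent copies share their long bands. Cut these bands off outside the array, and add a zero margin. Then $n=O(m^2t^6)$.

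Each truncated row or column is one more rectangle, so the bound in (5.4) becomes $O(m^2t^3)$. This bounds the optimum in the satisfiable case, where the constructed rounding also vanishes near the boundary. In the unsatisfiable case, Lemma 5.4 applies separately to each copy and gives $\Omega(t^4/m^2)$ active placements. The gap is again $\Omega(t/m^4)$. □

For $2\times2$ regions, a polynomial ratio is also attainable.

PROPOSITION 5.6. *For the $2\times2$ window, $\mathcal P(\mathcal K,p)$ has a polynomial-time $O(\sqrt n)$-approximation algorithm.*

*Proof.* Assume $N\le M$. On a slab of consecutive matrix rows, the integer arrays meeting all targets have the form $g_{ij}+(-1)^{i+j}(r_i-c_j)$, where $g$ is easily computed and $r_i,c_j$ are arbitrary integers. Requiring binary entries gives a system of difference constraints, which can be solved in polynomial time.

Partition the rows greedily into maximal slabs that have a solution without defects. Each slab but the last, together with the following row, contains a defect of an optimal rounding, and these defects are distinct. By Lemma 2.1 there are $O(\mathrm{OPT})$ cuts, each of cost $O(N)$. Every other placement has its least possible cost. □

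## 6. Application to digital halftoning.

The criterion of Theorem 1.1 is easy to evaluate for the usual windows. The polynomial $\Phi_a(X^u)$ divides a kernel exactly when it divides the restriction of the kernel to every line parallel to $u$. For unweighted windows that are the lattice points of convex sets, $u$ is therefore a stripe direction exactly when the numbers of pixels on all chords parallel to $u$ have a common divisor greater than one.

| Windows | Stripe directions | Approximability |
|---|---|---|
| $a\times b$ rectangle, $a,b\ge2$ | 2 | NP-hard within $n^{1/4-\varepsilon}$ |
| Two pixels centered above a row of four | 1 | quasi-polynomial-time scheme |
| Five-pixel cross | 0 | polynomial-time scheme |
| $2\times2$ and $3\times3$ squares together | 0 | polynomial-time scheme |

The last line shows that combining two inapproximable criteria can give a criterion with an approximation scheme.

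Models of vision are often invariant under a quarter turn. A quarter turn fixes no direction, so $|U|$ is then even, and only the first and third cases of Theorem 1.1 occur.

COROLLARY 6.1. *Assume $\mathrm P\ne\mathrm{NP}$. For a finite nonnegative rational filter invariant under a quarter turn, FWMSE-optimal halftoning has a polynomial-time approximation scheme if and only if the filter has no stripe direction. Otherwise it has no polynomial-time $n^{1/4-\varepsilon}$-approximation.*

A separable filter $g(X_1)g(X_2)$ has stripes exactly when $g$ vanishes at a root of unity. Thus the binomial filter generated by $(1,2,1)$ is hard, while the filters generated by $(1,3,1)$ and $(2,3,2)$ have polynomial-time schemes.

## 7. Concluding remarks.

For fixed nonnegative rational sliding windows and every positive integer $p$, we have shown that stripes determine whether optimal matrix rounding has an approximation scheme or a polynomial lower bound on its ratio.

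We do not know whether one stripe direction always permits a polynomial-time scheme. For $2\times2$ regions, the best exponent of the ratio lies between $1/4$ and $1/2$ unless $\mathrm P=\mathrm{NP}$, and its value is open. The $L_\infty$ measure is not covered, since it does not tolerate a few additional defects. Our schemes are also far too slow for printing, and it would be useful to obtain running time $C(\varepsilon)\,n^{1+o(1)}$ for filters without stripes.
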